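\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\qv}{\langle X\rangle}

\begin{document}
\title{\textbf{Adverse Selection in Dynamic Risk Management:\\ When Is Its Long-Run Cost Bounded?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study a principal whose agent controls the drift and the volatility of output, and who does not know the agent's technology: his mean returns, risks and costs. Both have CARA preferences, the agent's risk aversion and outside option are known, and liability is unlimited. Technologies are stationary, convex, uniformly bounded and non-degenerate, contain a costless action, and admit an optimal linear contract with uniformly bounded coefficients. They are otherwise arbitrary. For each horizon $T$ we construct one menu of contracts on the output path that serves all of them. Relative to the best contract for a known technology, it loses at most $C\log(2+\min\{T,1/\Delta\})$, where $\Delta$ is the amount by which moral hazard raises the agent's share of output above the first best share. Thus, when $\Delta>0$, the total cost of adverse selection stays bounded as $T\to\infty$, while menus of linear contracts can lose an amount proportional to $T$. Our bound has the right order in the minimax sense. Moreover, the cost is bounded near a given technology if and only if all its optimal linear contracts distort risk sharing. In portfolio management with smooth convex costs and interior optimal portfolios, this happens exactly when first best is not attainable.

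\section{Introduction}

Investors hire a portfolio manager largely because he knows things that they do not. Yet the theory of his compensation usually gives the investor full knowledge of the model. Cvitani\'c, Possama\"i and Touzi (2017), henceforth CPT, extend the model of Holmstrom and Milgrom (1987) to an agent who chooses risk exposures. With CARA utilities they obtain a contract that is linear in the output and in its quadratic variation. Its coefficients depend on the mean returns, the covariances and the agent's cost function. CPT end their paper by asking what happens when the principal does not know the parameters of the model.

This is a screening problem with hidden actions and a multidimensional type. The natural response is to offer a menu of linear contracts. A manager with good opportunities can then take the contract meant for a worse one, and collect a rent at every instant. The principal loses an amount proportional to the horizon $T$.

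Our main result is that a better menu reduces the \emph{total} loss to a constant, provided moral hazard distorts risk sharing. Let $\Delta$ be the difference between the agent's second best and first best shares of output. Theorem \ref{th:main} gives one menu, built without a prior, whose loss is at most
\[
C\log\big(2+\min\{T,1/\Delta\}\big)
\]
for every technology in an infinite-dimensional class. The benchmark is the optimum over all contracts for a principal who knows the technology. The agent is fully strategic and may break ties against her. Theorem \ref{th:lower} shows that this order cannot be improved. It also identifies the technologies near which the loss is bounded: those for which no optimal linear contract uses the first best share. In this sense moral hazard makes screening cheaper.

The reason is as follows. Each party weights the paths of output by his or her marginal utility. Under efficient risk sharing the two weightings agree, as in Borch (1962). When risk sharing is distorted, they become mutually singular in the long run. The principal can then put costly screening devices on paths that matter to the agent and hardly matter to her. A bound of order $\log T$ needs none of this, and is the elementary part of the argument. Our contribution is to remove the dependence on $T$, and to determine when this is possible.

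The results need commitment, known CARA preferences, a known outside option, and the conditions on technologies in Section 3. The menu uses rare fines of order $T$, so it does not respect limited liability. We determine the order of the loss. We do not optimize the constants, which are large, and we do not find the optimal menu for a given prior and horizon.

\medskip
\noindent\textbf{Literature review.}
For known technologies, the approach of CPT is developed in Cvitani\'c, Possama\"i and Touzi (2018). Chiusolo and Hubert (2024) and Chiusolo, Hubert, Possama\"i and Touzi (2026) show that its optimality rests on a duality condition, and compare it with a problem in which the principal dictates the variance. Our benchmark, Proposition \ref{prop:bench}, is a version of their results. We prove it because we need a quantitative form that allows for lotteries.

Sung (2005) combines adverse selection with moral hazard in continuous time and obtains menus of linear contracts. Cvitani\'c, Wan and Yang (2013) and Alonso Alvarez, Ekren and Huang (2026) treat two types with drift control, using one continuation utility for each type. We do not solve such a control problem, and this lets us handle arbitrarily many types. Among prior-free results, Chassang (2013) approximates a given linear contract under limited liability. Poiani, Bernasconi and Celli (2026) obtain regret of order $\sqrt T$, up to logarithms, against one unknown type who responds round by round. Their models differ from ours in preferences and in liability.

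Several of our tools are borrowed. Screening a risk-averse party by exposing him to risk goes back to Matthews (1983) and Maskin and Riley (1984), and rare large fines to Mirrlees (1999). We elicit the technology with a proper scoring rule in the sense of Savage (1971). Abreu and Matsushima (1992) use unlikely tests together with a sequence of reports. Making a contract robust by moving it toward the principal's own objective is an idea we take from D\"utting, Roughgarden and Talgam-Cohen (2021).

\medskip
Section 2 explains the construction on an example, and Section 3 sets out the model. Section 4 presents the menu and Section 5 the lower bounds. Section 6 concludes, and the technical proofs are in the Appendix.

\section{Example: Portfolio Management with Unknown Risk Premia}

Let $R_A,R_P>0$ be the risk aversions of the agent and the principal. Throughout the paper,
\[
z_0:=\frac{R_P}{R_A+R_P},\qquad \kappa(z):=R_Az^2+R_P(1-z)^2=\kappa(z_0)+(R_A+R_P)(z-z_0)^2 .
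\]
The number $z_0$ is the agent's first best share of output. Suppose that he holds a portfolio $v\in\R^d$ with $0<r_0\le\|v\|\le r_1$, and that $dX_t=v_t\cdot(b\,dt+dB_t)$. His running cost is $\frac\beta2\|v-\alpha\|^2$, where $\beta>0$ and $\alpha$ is a feasible portfolio. We assume that $\alpha$ and $b$ are linearly independent.

\subsection{Known parameters}

Let the agent be paid $zX_T+\frac12(\gamma+R_Az^2)\qv_T$ plus a constant. He then maximizes $(zb+\beta\alpha)\cdot v-\frac12(\beta-\gamma)\|v\|^2$. His portfolio points along the unit vector $e(z)$ in the direction of $zb+\beta\alpha$, and the principal can set its size $r$ through $\gamma$. Her certainty equivalent per unit of time is
\[
r\,e(z)\cdot(b+\beta\alpha)-\tfrac12(\beta+\kappa(z))r^2-\tfrac12\beta\|\alpha\|^2 .
\]
The first term has a positive derivative in $z$ for $z<1$, while $\kappa'\le0$ for $z\le z_0$. Hence the optimal share is strictly above $z_0$.

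\subsection{Unknown parameters}

Now let $(b,\alpha,\beta)$ be private. The discussion in this subsection is informal.

Suppose that the agent reports the parameters. With a very small probability the report is tested, and he is also charged a large fine, which makes the test matter to him. Otherwise he receives the contract that suits his report, plus a bonus $y$ as compensation for this risk. The bonus multiplies all that he could gain from lying by $e^{-R_Ay}$. To make the report accurate to a power of $1/T$, we need $y$ of order $\log T$.

High accuracy matters only for long stretches of time. So we may divide time into phases of doubling length, ask for one report for each phase, and pay the bonus in equal instalments between phases. The point is that most instalments need not be paid on the paths that matter to the principal. If output has drift $m$ and variance $q$, then weighting by the agent's marginal utility changes the drift to $m-R_Azq$. Weighting by the principal's changes it to $m-R_P(1-z)q$. The difference is $(R_A+R_P)(z-z_0)q$, and a phase much longer than $(z-z_0)^{-2}$ tells the two apart. We therefore impose the gamble, and pay the instalment, only after poor performance. From then on the agent acts as if this were almost certain, and the principal as if it were almost impossible.

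\section{The General Model}

\subsection{Technologies and menus}

An action is a triple $a=(m,q,k)$ consisting of a drift, a variance rate and a cost rate.

\begin{Definition}
A technology is a non-empty compact convex set $M\subset\R\times(0,\infty)\times[0,\infty)$ that contains an action with $k=0$. It is bounded by $L\ge1$ if $|m|\le L$, $1/L\le q\le L$ and $k\le L$ on $M$.
\end{Definition}

We give technologies the Hausdorff topology, in which those bounded by $L$ form a compact set. Convexity means that the agent may mix his actions. Portfolio management with a compact set $\mathcal V\subset\R^d$ of portfolios, volatility matrix $\sigma$ and risk premia $b$ corresponds to
\begin{equation}\label{port}
M={\rm conv}\big\{\big(v^\top\sigma b,\ \|\sigma^\top v\|^2,\ k(v)\big):v\in\mathcal V\big\}.
\end{equation}
The Holmstrom--Milgrom model is the case of constant $q$. The agent knows $M$ and the principal does not.

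Fix $T\ge1$. A \emph{contract} specifies finitely many dates $t_i\in[0,T]$ for public lotteries, possibly none, and a terminal payment $\xi_T$. The payment is a real Borel function of the paths of $X$ and $\qv$ and of the lottery outcomes. Recall from Bichteler (1981) that $\qv$ is itself a function of the path of $X$.

We use the weak formulation. A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, a progressive $M$-valued process $a_t$, and the lottery outcomes $U_i$. Each $U_i$ is uniform on $[0,1]$, $\F_{t_i}$-measurable and independent of $\F_{t_i-}$, where $\F_{0-}$ is trivial. The output and the cost are
\[
X_t=\int_0^tm_s\,ds+\int_0^t\sqrt{q_s}\,dW_s,\qquad K_t=\int_0^tk_s\,ds .
\]
The agent's disutility and the principal's certainty equivalent are
\[
D:=\E\big[e^{-R_A(\xi_T-K_T)}\big],\qquad J:=-\frac1{R_P}\log\E\big[e^{-R_P(X_T-\xi_T)}\big].
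\]
A \emph{menu} is a family of contracts. A \emph{best response} is a contract from the menu and a strategy that together minimize $D$. The agent's outside option has certainty equivalent zero. A menu is \emph{feasible} for a family of technologies if each of them has a best response, and $D\le1$ there.

\subsection{Linear contracts}

For $\zeta=(z,\gamma)\in\R^2$, we follow CPT and define
\begin{gather*}
Y^\zeta_t:=zX_t+\tfrac12(\gamma+R_Az^2)\qv_t,\qquad h(\zeta,a):=zm+\tfrac12\gamma q-k,\\
H_M(\zeta):=\max_{a\in M}h(\zeta,a),\qquad \pi(z,a):=m-k-\tfrac12\kappa(z)q .
\end{gather*}
A \emph{linear contract} is $Y_T^\zeta$ plus a constant. We call $s(\zeta,a):=H_M(\zeta)-h(\zeta,a)\ge0$ the \emph{shortfall} of $a\in M$. Given $\zeta$ and a strategy, let $\Pb^A$ and $\Pb^P$ be the Girsanov transforms under which
\[
W^A:=W+R_Az\int_0^\cdot\sqrt q\,dt\qquad\text{and}\qquad W^P:=W+R_P(1-z)\int_0^\cdot\sqrt q\,dt,
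\]
respectively, are Brownian motions. A direct computation gives
\begin{equation}\label{ident}
\begin{aligned}
e^{-R_A(Y^\zeta_T-K_T)}&=\frac{d\Pb^A}{d\Pb}\,\exp\Big(-R_A\int_0^Th(\zeta,a_t)\,dt\Big),\\
e^{-R_P(X_T-Y^\zeta_T)}&=\frac{d\Pb^P}{d\Pb}\,\exp\Big(-R_P\int_0^T[\pi(z,a_t)-h(\zeta,a_t)]\,dt\Big).
\end{aligned}
\end{equation}
So the agent values $Y_T^\zeta$ at $TH_M(\zeta)$, and his optimal strategies are those with zero shortfall. The principal's second best rate, as in Section 5 of CPT, is
\[
V(M):=\sup\{\pi(z,a):\ \zeta\in\R^2,\ a\in M,\ s(\zeta,a)=0\}.
\]
Taking the convex hull in \eqref{port} changes neither $H_M$ nor $V(M)$. A pair $(\zeta,a)$ that attains the supremum is called \emph{optimal}. The first best rate is $\max_{a\in M}\pi(z_0,a)$.

\begin{Definition}
$\mathfrak M_L$ is the set of technologies bounded by $L$ that have an optimal pair with $|\gamma|\le L$. For $M\in\mathfrak M_L$, the distortion $\Delta(M)$ is the largest value of $z-z_0$ among such pairs.
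\end{Definition}

We call $a\in M$ \emph{$z$-efficient} if it maximizes $zm-k$ among the actions in $M$ with the same variance. An action with $s(\zeta,a)=0$ is $z$-efficient. For $\eta\in(0,1]$ we put
\[
\zeta^P:=(1,-\kappa(z)),\qquad \zeta^\eta=(z^\eta,\gamma^\eta):=(1-\eta)\zeta+\eta\zeta^P ,
\]
so that $h(\zeta^\eta,a)=(1-\eta)h(\zeta,a)+\eta\pi(z,a)$. The next two results are proved in the Appendix.

\begin{Lemma}\label{lem:static}
Let $M$ be bounded by $L$.

{\rm(i)} If $a$ is $z$-efficient, then $\pi(z,a)\le V(M)$. Moreover, if $\hat z$ is the point of $[z_0,1]$ nearest to $z$, there is a $\hat z$-efficient action $\hat a$ with $\hat q=q$ and $\hat m-\hat k\ge m-k$.

{\rm(ii)} Every optimal pair has $z_0\le z\le\bar z$, where $\bar z<1$ depends only on $L,R_A,R_P$.

{\rm(iii)} For all $\zeta$, $a\in M$ and $\eta\in(0,1]$,
\begin{equation}\label{up}
\pi(z,a)\le V(M)+s(\zeta,a)/\eta+L|\kappa(z^\eta)-\kappa(z)| .
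\end{equation}
If $\zeta$ belongs to an optimal pair, then also
\begin{equation}\label{low}
\pi(z^\eta,a)+s(\zeta^\eta,a)/\eta\ge V(M)-L|\kappa(z^\eta)-\kappa(z)| .
\end{equation}

{\rm(iv)} If technologies $M_j$ bounded by $L$ converge to $M$, every limit of optimal pairs of $M_j$ is optimal for $M$. Hence $\mathfrak M_L$ is compact, $V$ is continuous on it, and $\Delta$ is upper semicontinuous.
\end{Lemma}

\begin{Proposition}\label{prop:bench}
For every technology $M$, every contract and every optimal strategy with $D<\infty$, we have $J\le TV(M)+R_A^{-1}\log D$.
\end{Proposition}

Thus $TV(M)$ is the value, over all contracts, of a principal who knows $M$. We define the \emph{loss} at a best response by
\[
\ell:=TV(M)-J .
\]

\section{Second Best with Unknown Technology}

\begin{Theorem}\label{th:main}
Let $L\ge1$. There is a constant $C$, depending only on $L,R_A,R_P$, with the following property. For every $T\ge1$ there is a menu, feasible for $\mathfrak M_L$, such that for every $M\in\mathfrak M_L$ and every best response,
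\[
\ell\le C\log\big(2+\min\{T,1/\Delta(M)\}\big),
\]
where $1/0=\infty$. The contracts in this menu use no lotteries.
\end{Theorem}

We first construct a menu with lotteries, and remove them at the end. In this section, $c$ and $C$ denote positive constants that depend only on $L,R_A,R_P$ and may change from line to line.

\subsection{The menu}

\noindent\textbf{Phases and reports.}
Let $\tau_n:=2^n$ and $t_n:=\min\{2^{n+1}-2,T\}$, and let $N$ be the first index with $t_N=T$. Then $N\le\log_2(T+2)$. Phase $n$ is the interval $[t_{n-1},t_n]$, for $1\le n\le N$. Its length is $\tau_n$, except that the last phase may be shorter. With $\Lambda:=L+R_A+R_P$, set
\[
\mathcal Z:=[z_0,\tfrac{1+\bar z}2]\times[-\Lambda,\Lambda],\qquad \mathcal B:=[-3\Lambda,3\Lambda]^2,\qquad \dd(M,M'):=\max_{\mathcal B}|H_M-H_{M'}| .
\]
For $\zeta\in\mathcal Z$ and $\eta=\tau_n^{-4}$, define
\begin{equation}\label{gn}
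g_n(M,\zeta):=\min_{a\in M}\Big\{\pi(z,a)+\frac{s(\zeta,a)}\eta\Big\}
=\frac1\eta\Big[H_M(\zeta)-(1-\eta)H_M\Big(\frac{\zeta-\eta\zeta^P}{1-\eta}\Big)\Big].
\end{equation}
This is the principal's rate under $\zeta$, computed cautiously so as to allow for small mistakes by the agent. We have $g_n(M,\cdot)\le V(M)$. Both arguments of $H_M$ in \eqref{gn} lie in $\mathcal B$, so
\begin{equation}\label{glip}
|g_n(M,\zeta)-g_n(M',\zeta)|\le2\tau_n^4\,\dd(M,M').
\end{equation}
A \emph{report for phase $n$} is a pair $(M_n,\zeta_n)$, where $M_n$ is a technology bounded by $L$ and $\zeta_n$ maximizes $g_n(M_n,\zeta)+\tau_n^{-2}z$ over $\mathcal Z$. The reports form a compact set. The menu is indexed by the sequences of $N$ reports, all made at time zero.

\medskip
\noindent\textbf{The initial lottery.}
Choose $\bar H$ such that $|H_M|\le\bar H-1$ on $\mathcal B$ for all technologies bounded by $L$. Let $\mu$ be the uniform law on $\mathcal B$, and put
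\[
w_n:=\frac{2^{-n-1}}{1+2R_A\bar H}\quad(n\ge1),\qquad \bar w:=\sum_{n=1}^Nw_nR_A\int(\bar H-H_{M_n})\,d\mu>0 .
\]
The small positive numbers $w_0\le1/2$ and $p$ will be chosen below. A lottery at time zero selects one of the following branches.
\begin{itemize}
\item \emph{Test $n$}, with probability $p$ for each $n=1,\dots,N$. A point $\zeta$ is drawn from $\mu$, and
\[
\xi_T=Y_1^\zeta-H_{M_n}(\zeta)+R_A^{-1}\log(p/w_n).
\]
\item \emph{Flat payment}, with probability $p$. Here $\xi_T=R_A^{-1}\log(p/\bar w)$.
\item \emph{Main branch}, with probability $p_0:=1-(N+1)p$. The agent is credited with $R_A^{-1}\log(p_0/w_0)$, and phase 1 begins.
\end{itemize}

\noindent\textbf{The main branch.}
We describe phase $n$, restarting time, $X$ and $\qv$ from zero. Write $\tau$ for its length and $(z,\gamma)$ for $\zeta_n$. The agent is credited with
\[
\xi^n:=Y^{\zeta_n}_\tau-\tau H_{M_n}(\zeta_n).
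\]
If $n<N$, the phase ends with a review. The principal computes
\begin{align}
\Theta_n&:=(1-z)X_\tau+\Big(R_Az(1-z)-\frac{\gamma+\kappa(z)}2\Big)\qv_\tau+\tau\big(H_{M_n}(\zeta_n)-g_n(M_n,\zeta_n)\big),\label{theta}\\
f_n&:=1-(1-\eps)\exp\Big(-\frac{R_A}2\Big(\frac{\Theta_n}{\sqrt\tau}-\lambda\Big)^+\Big)\in[\eps,1),\label{fn}
\end{align}
where $\eps:=2^{-36}$ and $\lambda$ is given by Lemma \ref{lem:phase} below. She then holds a lottery. With probability $p$ the agent is credited with $R_A^{-1}\log(p/(1-f_n))$ and all further credits stop. Otherwise he is credited with $R_A^{-1}\log((1-p)/f_n)$ and phase $n+1$ begins. The payment $\xi_T$ is the sum of all credits.

\begin{Remark}\label{rem:weights}
A branch with probability $p'$ and credit $R_A^{-1}\log(p'/w)$ enters the agent's disutility with weight $w$, whatever $p'$ is. In particular, a review gives weight $f_n$ to the future phases and weight $1-f_n$ to a flat payment.
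\end{Remark}

\subsection{The agent's problem}

Fix the true technology $M\in\mathfrak M_L$. Shortfalls always refer to $M$. Let $S_t:=\int_0^ts(\zeta_n,a_u)\,du$ be the shortfall accumulated within phase $n$. For $n<N$ and $G\ge0$, consider the one-phase problem
\begin{equation}\label{Phi}
\Phi_n(G):=\min\ \E^A\big[e^{R_AS_{\tau_n}}(1-f_n+f_nG)\big],
\end{equation}
where the minimum is over strategies on $[0,\tau_n]$. It is attained, by Lemma \ref{lem:compact} in the Appendix. The function $\Phi_n$ is concave and non-decreasing, and
\begin{equation}\label{sandwich}
\min\{1,G\}\le\Phi_n(G)\le\max\{1,G\}.
\end{equation}

The next lemma is the heart of the construction. Part (ii) says that the agent cannot profitably steer clear of a bad review. Part (iii) says that reviews of long phases cost the principal very little if $\Delta(M)>0$. The proof is in the Appendix.

\begin{Lemma}\label{lem:phase}
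There is $\lambda$, depending only on $L,R_A,R_P$, such that the following holds whenever $\dd(M,M_n)\le\tau^{-8}$, where $\tau=\tau_n$.

{\rm(i)} For all $a\in M$, $\ |\pi(z_n,a)-V(M)|\le C\tau^{-2}+\tau^4s(\zeta_n,a)$.

{\rm(ii)} If $n<N$, then $\Phi_n(0)\ge1-2\eps$.

{\rm(iii)} If $n<N$ and $|\log G|\le R_A\tau^{-7}$, every minimizer in \eqref{Phi} satisfies
\[
\E\Big[e^{-R_P(X_\tau-\xi^n)}f_n^{-R_P/R_A}\Big]\le\exp\Big(-R_P\tau V(M)+\frac C\tau+Ce^{-c\Delta(M)\sqrt\tau}\Big).
\]
\end{Lemma}

For a sequence of reports, define backwards
\[
e_n:=e^{-R_A(t_n-t_{n-1})(H_M-H_{M_n})(\zeta_n)},\qquad G_N:=e_N,\qquad G_n:=e_n\Phi_n(G_{n+1})\quad(n<N),
\]
and introduce the score
\[
\Psi(M,M'):=\int\Big[e^{-R_A(H_M-H_{M'})}+R_A(\bar H-H_{M'})\Big]d\mu .
\]

\begin{Proposition}\label{prop:agent}
There is $w_0>0$, depending only on $L,R_A,R_P$, for which the menu is feasible for $\mathfrak M_L$ and every best response has the following properties.

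{\rm(i)} $\dd(M,M_n)\le\tau_n^{-8}$ for all $n$, and $|\log G_{n+1}|\le R_A\tau_n^{-7}$ for $n<N$.

{\rm(ii)} Condition on any non-null event in $\F_{t_{n-1}}$ on which phase $n$ is reached. If $n<N$, the play in phase $n$ is a minimizer in \eqref{Phi} with $G=G_{n+1}$. If $n=N$, it has zero shortfall.
\end{Proposition}

\begin{proof}
\emph{Step 1: the value of a sequence of reports.} Best responses exist by Lemma \ref{lem:compact}. Fix the reports. We claim that, if phase $n$ is reached, the conditional disutility of the credits and costs still to come is at least $G_n$.

For $n=N$ this follows from \eqref{ident}. For $n<N$, use the claim for $n+1$, Remark \ref{rem:weights}, and the fact that costs after a stop are non-negative. The conditional disutility is then at least $e_n$ times the conditional version of the criterion in \eqref{Phi}, with $G=G_{n+1}$. A strategy conditioned on an event in $\F_{t_{n-1}}$ is a strategy for the one-phase problem, so the claim follows.

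Equality is obtained by concatenating independent one-phase minimizers and using a costless action after a stop. The test branches are evaluated by \eqref{ident}. Therefore the least disutility for the given reports is
\begin{equation}\label{total}
\sum_{n=1}^Nw_n\Psi(M,M_n)+w_0G_1 .
\end{equation}
A best response must give equality at every step of the induction, which proves (ii). If all $M_n=M$, then $G_1=1$ and \eqref{total} is at most $\frac12+w_0\le1$. So the menu is feasible.

\emph{Step 2: the cost of a false report.} The function $u:=H_M-H_{M'}$ is bounded and Lipschitz on $\mathcal B$, uniformly in $M$ and $M'$. Hence $|u|\ge\dd(M,M')/2$ on a set of measure at least $c\,\dd(M,M')^2$, and
\begin{equation}\label{score}
\Psi(M,M')-\Psi(M,M)=\int\big(e^{-R_Au}-1+R_Au\big)d\mu\ge c\,\dd(M,M')^4 .
\end{equation}

\emph{Step 3: the gain from a false report.} Consider the reports in a best response, and write $\dd_n:=\dd(M,M_n)$ and $c_1:=\min\{1,R_A^{-1}\log\frac43\}$. We prove by induction that $\dd_n\le c_1\tau_n^{-8}$.

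Assume this for all $j<n$. Then $\frac34\le e_j\le\frac43$, and $\Phi_j(0)\ge1-2\eps$ by Lemma \ref{lem:phase}(ii). Since $\Phi_j$ is concave and non-decreasing with $\Phi_j(1)=1$, its slope on $[\frac12,\infty)$ is at most $4\eps$. Replace the reports for phases $n,\dots,N$ by truthful ones, and call the new values $G_j'$. Then $G_n'=1$, and $G_j,G_j'\ge\frac12$ for $j<n$. For $n\ge2$ we obtain
\[
G'_{n-1}-G_{n-1}\le\tfrac43\cdot2\eps,\qquad G_j'-G_j\le\tfrac43\cdot4\eps\,(G'_{j+1}-G_{j+1})^+\quad(j<n-1).
\]
Thus $G_1'-G_1\le(6\eps)^{n-1}\le2^{-33(n-1)}$, and this also holds for $n=1$. The replacement cannot lower \eqref{total}. By \eqref{score},
\[
c\,2^{-n}\dd_n^4\le w_0\,2^{-33(n-1)} .
\]
This gives $\dd_n\le c_12^{-8n}$ if $w_0$ is small enough, independently of $n$ and $T$. Finally, \eqref{sandwich} gives $|\log G_{n+1}|\le R_A\sum_{j>n}\tau_j\dd_j\le R_A\tau_n^{-7}$.
\end{proof}

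\subsection{The principal's problem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a best response, and let $I$ be the event that phase $N$ is reached. On $I$, the initial credit multiplies $e^{-R_P(X_T-\xi_T)}$ by at most $w_0^{-R_P/R_A}$, and the $n$-th review multiplies it by at most $f_n^{-R_P/R_A}$.

We condition successively at $t_{N-1},\dots,t_0$, using Proposition \ref{prop:agent}. By \eqref{ident} and Lemma \ref{lem:phase}(i), the last phase contributes a factor of at most $\exp(-R_P(T-t_{N-1})V(M)+C)$. Lemma \ref{lem:phase}(iii) applies to the other phases. Hence
\[
\E\big[e^{-R_P(X_T-\xi_T)}{\bf 1}_I\big]\le\exp\Big(-R_PTV(M)+C+C\sum_{n<N}e^{-c\Delta(M)2^{n/2}}\Big).
\]
The sum is at most $N$. It is also at most $C\log(2+1/\Delta(M))$, because the terms with $\Delta(M)2^{n/2}\ge1$ have a bounded sum.

The complement of $I$ has probability at most $2Np$. In every branch, and whatever $p$ is,
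\[
\xi_T-X_T\le C\Big(T+|X_1|+\sum_{n\le N}|X_{t_n}-X_{t_{n-1}}|\Big).
\]
So $e^{-R_P(X_T-\xi_T)}$ has second moment at most $e^{CT}$, and the complement of $I$ contributes at most $e^{CT}\sqrt p$. Choose $p=e^{-C'T}$, with $C'$ so large that this is below $e^{-R_PLT}\le e^{-R_PTV(M)}$. This proves the bound for the menu with lotteries.

The lotteries can be replaced by increments of $X$ over very short intervals, measured on the clock $\qv$. Lemma \ref{lem:derand} in the Appendix shows that this adds at most $1$ to the bound.
\end{proof}

\begin{Remark}
The bound holds type by type. For any prior on $\{M\in\mathfrak M_L:\Delta(M)\ge\delta\}$, the principal's ex ante certainty equivalent is therefore within $C\log(2+1/\delta)$ of what she would obtain by observing the type. By Lemma \ref{lem:static}(iv), such a $\delta>0$ exists for every compact set of parameters satisfying the assumptions of Section 2.
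\end{Remark}

\section{How Small Can the Loss Be?}

For a technology $M$ and $\theta\ge0$, let
\[
M^\theta:=\{(m+u\sqrt q,\,q,\,k):\ (m,q,k)\in M,\ |u|\le\theta\}.
\]
This is a technology, since the square root is concave. It describes a manager who can move the Sharpe ratio of each action by up to $\theta$ at no cost.

\subsection{Menus of linear contracts}

\begin{Proposition}
Let $M$ be a technology and $\theta>0$. There is $c>0$ such that every menu of linear contracts that is feasible for $\{M,M^\theta\}$ has $\ell\ge cT$ for one of the two types.
\end{Proposition}

\begin{proof}
Let $M$ be bounded by $L$, and let $z$ be the share in the contract that it chooses. If $z\le z_0/2$, Lemma \ref{lem:static}(i) shows that the actions used satisfy $\pi(z,a)\le V(M)-(\kappa(z)-\kappa(z_0))/(2L)$. By \eqref{ident}, the loss at $M$ is then at least $cT$. If $z>z_0/2$, type $M^\theta$ can obtain a certainty equivalent of $Tz_0\theta/(2\sqrt L)$ from the same contract. By Proposition \ref{prop:bench}, the loss at $M^\theta$ is at least this amount.
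\end{proof}

\subsection{Arbitrary menus}

For a family $\mathfrak N$ of technologies, let $\ell_T^*(\mathfrak N)$ be the infimum, over feasible menus, of the supremum of the loss over $\mathfrak N$. The bounds below hold however the agent breaks ties, and whether or not lotteries are allowed.

\begin{Theorem}\label{th:lower}
{\rm(i)} Let $L\ge2$. There are $c,C,\delta_1>0$ such that, for $T\ge1$ and $0\le\delta\le\delta_1$,
\[
c\log\min\{T,1/\delta\}-C\le\ell_T^*\big(\{M\in\mathfrak M_L:\Delta(M)\ge\delta\}\big)\le C\log\big(2+\min\{T,1/\delta\}\big).
\]

{\rm(ii)} Let $M$ be a technology with an optimal pair, and let $L$ be large enough. If no optimal pair of $M$ has $z=z_0$, then $\sup_T\ell_T^*(\mathfrak N)<\infty$ for some neighborhood $\mathfrak N$ of $M$ in $\mathfrak M_L$. Otherwise, for every such neighborhood there are $c,C>0$ with
\[
c\log T-C\le\ell^*_T(\mathfrak N)\le C\log(2+T),\qquad T\ge1 .
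\]
\end{Theorem}

Both lower bounds come from the following lemma, proved in the Appendix. If good contracts keep the share close to $z_0$, then the two parties weight paths alike for a long time, and a better manager earns a rent throughout that time.

\begin{Lemma}\label{lem:lower}
Let $M^{\theta_1}$ be bounded by $L$, where $\theta_1>0$, and let $\delta\in[0,1]$. Suppose that, for all $\theta\in[0,\theta_1]$, all $z\in[z_0,1]$ and all $z$-efficient $a\in M^\theta$,
\begin{equation}\label{growth}
(z-z_0)^2\le\delta^2+C_0\big(V(M^\theta)-\pi(z,a)\big).
\end{equation}
Then, for every menu feasible for $(M^\theta)_{\theta\le\theta_1}$, there is $\theta$ at which every best response has $\ell\ge c\log\min\{T,\delta^{-2}\}-C$. Here $c,C>0$ depend only on $L,R_A,R_P,C_0,\theta_1$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The upper bounds follow from Theorem \ref{th:main}. In the first case of (ii), we also use Lemma \ref{lem:static}(iv), which shows that $\Delta$ is bounded away from zero near $M$.

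For the lower bound in (i), let $M$ be the segment joining $(0,1,0)$ and $(1,1,z_0+\delta)$, and let $\theta_1=1$. In $M^\theta$, a costly action has zero shortfall only if $z\ge z_0+\delta$. For small $\delta$, the optimal share is therefore $z_0+\delta$, and
\[
V(M^\theta)=\theta+1-z_0-\delta-\tfrac12\kappa(z_0+\delta).
\]
Thus $M^\theta\in\mathfrak M_L$ and $\Delta(M^\theta)=\delta$. Every action has $m-k\le\theta+1-z_0-\delta$. So \eqref{growth} holds with $C_0=2/(R_A+R_P)$, and Lemma \ref{lem:lower} applies.

For the lower bound in (ii), let $(\zeta^*,a^*)$ be an optimal pair with $z^*=z_0$. For small $\nu>0$, put $a^\circ:=a^*+(\nu,0,0)$ and $\tilde M:={\rm conv}(M\cup\{a^\circ\})$. An element of $\tilde M^\theta$ has the form
\[
\tilde a=(1-t)a^\circ+ta+(u\sqrt{\tilde q},0,0),\qquad a\in M,\quad t\in[0,1],\quad|u|\le\theta,
\]
with $\tilde q=(1-t)q^*+tq$. Since $|\sqrt{\tilde q}-\sqrt{q^*}|\le Ct$, we can choose $\theta_1>0$ such that $u\sqrt{\tilde q}\le\theta\sqrt{q^*}+t\nu/2$ whenever $\theta\le\theta_1$. Then
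\[
h(\zeta^*,\tilde a)\le H_M(\zeta^*)+z_0\big(\nu+\theta\sqrt{q^*}-t\nu/2\big).
\]
So the action with $t=0$ and $u=\theta$ has zero shortfall at $\zeta^*$. It gives the principal the rate $V_\theta:=V(M)+\nu+\theta\sqrt{q^*}$.

If $\tilde a$ is $z$-efficient and $t>0$, then $a$ is $z$-efficient in $M$, and $\pi(z,a)\le V(M)$ by Lemma \ref{lem:static}(i). Hence every $z$-efficient $\tilde a$ satisfies
\[
\pi(z,\tilde a)\le V_\theta-\tfrac12t\nu-\tfrac12(1-t)(R_A+R_P)(z-z_0)^2q^* .
\]
It follows that $V(\tilde M^\theta)=V_\theta$, that $\zeta^*$ remains optimal, and that \eqref{growth} holds with $\delta=0$. For small $\nu$ and $\theta_1$, all the $\tilde M^\theta$ lie in $\mathfrak N$. Lemma \ref{lem:lower} completes the proof.
\end{proof}

\subsection{Portfolio management}

In the portfolio model, the condition in Theorem \ref{th:lower}(ii) takes a familiar form. The neighborhoods in that theorem still consist of general technologies.

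\begin{Proposition}
Let $M$ be a technology of the form \eqref{port}, with $k$ convex and $C^2$ on $\R^d$. Assume that an optimal pair exists, and that every portfolio occurring in an optimal pair is interior to $\mathcal V$. Then some optimal pair has $z=z_0$ if and only if $V(M)$ equals the first best rate.
\end{Proposition}

\begin{proof}
If $V(M)$ is the first best rate, every optimal pair has $z=z_0$, because $\pi(z,a)<\pi(z_0,a)$ otherwise.

Conversely, let $(\zeta,a)$ be optimal with $z=z_0$. Since $h$ and $\pi$ are affine in $a$, we may assume that $a$ is the action $a(v^*)$ of a single portfolio. This portfolio is an interior maximizer of $h(\zeta,a(\cdot))$, so $s(\zeta,a(v))=O(\|v-v^*\|^2)$. Also $\kappa(z^\eta)-\kappa(z_0)=O(\eta^2)$. Taking $\eta=\|v-v^*\|^{2/3}$ in \eqref{up} gives
\[
\pi(z_0,a(v))\le\pi(z_0,a(v^*))+O(\|v-v^*\|^{4/3}).
\]
Thus $v^*$ is a critical point of the concave function $\pi(z_0,a(\cdot))$, and so maximizes it.
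\end{proof}

\section{Conclusions}

In the CARA model of Section 3, a principal need not know her manager's returns, risks or costs in order to earn the second best rate in the long run. When moral hazard distorts risk sharing, her total loss does not grow with the horizon. When it does not, a loss of order $\log T$ is unavoidable on every neighborhood of the technology. The menu is assembled from contracts that are linear in output and quadratic variation, joined by increasingly infrequent performance reviews. We do not know whether the bounded loss has a limit as $T\to\infty$, nor how much of the result survives a fixed cap on fines.

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:static}]
(i) Let $a'$ be $z^\eta$-efficient with the same variance as $a$. Since $z^\eta m-k=(1-\eta)(zm-k)+\eta(m-k)$, we have $m'-k'\ge m-k$. If $z\notin[z_0,1]$, then $\hat z=z^\eta$ for some $\eta\in(0,1]$. This proves the second assertion.

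For the first, note that the maximum of $zm-k$ at a given variance is a concave function of that variance. If $q$ is interior to the interval of feasible variances, this function has a supergradient $-\gamma/2$ at $q$, and $s((z,\gamma),a)=0$. If $q$ is an endpoint, let $\gamma$ tend to $+\infty$ or $-\infty$ accordingly. The maximizers of $h((z^\eta,\gamma),\cdot)$ then accumulate at a $z^\eta$-efficient $a'$ with variance $q$. So $V(M)\ge\pi(z^\eta,a')\ge\pi(z^\eta,a)$, and we let $\eta\to0$.

(ii) Let $(\zeta,a)$ be optimal. If $z\ne\hat z$, then $\kappa(\hat z)<\kappa(z)$, and (i) gives $V(M)\ge\pi(\hat z,\hat a)>\pi(z,a)$. Hence $z\in[z_0,1]$.

Let $\varphi(y)$ be the maximum of $ym'-k'$ over the actions with variance $q$. It is convex and $L$-Lipschitz. Where it is differentiable, a maximizer has $m'-k'=\varphi(y)+(1-y)\varphi'(y)$. By (i),
\[
\varphi(y)+(1-y)\varphi'(y)-\tfrac12\kappa(y)q\le V(M)\le\varphi(1)-\tfrac12\kappa(z)q .
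\]
Therefore, for almost every $y\in(z_0,z)$,
\[
\frac d{dy}\,\frac{\varphi(1)-\varphi(y)}{1-y}\ge\frac{\kappa(z)-\kappa(y)}{2L(1-y)^2}.
\]
The difference quotient lies in $[-L,L]$, so $\int_{z_0}^z(\kappa(z)-\kappa(y))(1-y)^{-2}dy\le4L^2$. This integral increases to $+\infty$ as $z\uparrow1$, which yields $\bar z$.

(iii) For $a,a'\in M$ we have $h(\zeta^\eta,a)-h(\zeta^\eta,a')\le s(\zeta^\eta,a')$ and $h(\zeta,a)-h(\zeta,a')\ge-s(\zeta,a)$. Hence
\[
\eta\big(\pi(z,a)-\pi(z,a')\big)\le s(\zeta,a)+s(\zeta^\eta,a').
\]
For \eqref{up}, take $a'$ with $s(\zeta^\eta,a')=0$ and use $\pi(z^\eta,a')\le V(M)$. For \eqref{low}, take $(\zeta,a)$ optimal and $a'$ arbitrary.

(iv) Let optimal pairs of $M_j$ converge to $(\zeta,a)$. Then $s(\zeta,a)=0$ and $V(M_j)\to\pi(z,a)$. Let $(\zeta',a')$ be any pair with zero shortfall in $M$, and approximate $a'$ by actions in $M_j$. Their shortfalls at $\zeta'$ tend to zero. Apply \eqref{up} in $M_j$, let $j\to\infty$, and then let $\eta\to0$. This gives $\pi(z',a')\le\pi(z,a)$.
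\end{proof}

The next lemma is the usual compactness of relaxed controls, as in El Karoui, Nguyen and Jeanblanc-Picqu\'e (1987), adapted to lotteries. Write $\Xi:=(X,\int_0^\cdot m\,dt,\qv,K)$.

\begin{Lemma}\label{lem:compact}
Fix the lottery dates $t_i$. Let $M_j\to M$ be bounded by $L$, and take a strategy for each $M_j$. Let $U^j_i$ be $[0,1]$-valued variables that are known at time $t_i+o(1)$, and that differ by $o(1)$ from uniform variables independent of $\F_{t_i-}$, with deterministic error bounds as $j\to\infty$. Then the laws of $(\Xi^j,U^j)$ are tight, and every limit is the law of a strategy for $M$.

In particular, the minimum in \eqref{Phi} is attained, and the menu of Section 4.1 has best responses.
\end{Lemma}

\begin{proof}
Tightness follows from Kolmogorov's criterion. By convexity, the last three components of $\Xi^j$ have difference quotients in $M_j$. In the limit they have a progressive derivative $(m,q,k)$ with values in $M$.

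Use the augmented filtration generated by $\Xi$ and by each $U_i$ from time $t_i$ on. The martingale property of $X-\int m\,dt$ and of $(X-\int m\,dt)^2-\int q\,dt$ passes to the limit when we condition at times other than the $t_i$. It extends to all times by continuity. Each $U_i$ is uniform and independent of $\F_{t_i-}$. By L\'evy's theorem, $\int q^{-1/2}(dX-m\,dt)$ is a Brownian motion.

All exponential moments of $\sup_t|X_t|$ are bounded uniformly. So expectations of almost surely continuous functionals of exponential growth converge. This applies to \eqref{Phi}. In the menu, we obtain the branch and the test point from $U_0$ by an almost everywhere continuous map, for example by splitting binary digits. The payment then has linear growth in $\sup_t|X_t|$. It is jointly continuous in the reports, $\Xi$ and $U$, whenever $U$ lies outside a fixed null set. Since the set of reports is compact, best responses exist.
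\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:phase}]
We write $V=V(M)$, $\Delta=\Delta(M)$ and $\zeta=(z,\gamma)=\zeta_n$.

\emph{Step 1: the reported contract is almost optimal.} Take an optimal pair with share $z_0+\Delta$ and $|\gamma|\le L$, and apply \eqref{low} with $\eta=\tau^{-4}$. This gives $\zeta'\in\mathcal Z$ with $z'\ge z_0+\Delta$ and $g_n(M,\zeta')\ge V-C\tau^{-4}$. By \eqref{glip} and the definition of a report,
\[
g_n(M,\zeta)+\tau^{-2}z\ge V+\tau^{-2}(z_0+\Delta)-C\tau^{-4}.
\]
Since $g_n(M,\zeta)\le V$, we deduce that
\begin{equation}\label{step1}
z-z_0\ge\Delta-C\tau^{-2},\qquad|g_n(M,\zeta)-V|+|g_n(M_n,\zeta)-V|\le C\tau^{-2}.
\end{equation}
The lower bound on $\pi$ in (i) now follows from the definition of $g_n(M,\zeta)$. The upper bound is \eqref{up} with $\eta=\tau^{-4}$.

\emph{Step 2: the review under the two measures.} We have $\pi-h=(1-z)m-\frac12(\gamma+\kappa(z))q$. So \eqref{theta} can be written as
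\begin{equation}\label{two}
\frac{\Theta_n}{\sqrt\tau}=\frac{\mathcal R}{\sqrt\tau}+\mathcal N^A
=\frac{\mathcal R}{\sqrt\tau}+\mathcal N^P+(R_A+R_P)(1-z)(z-z_0)\frac{\qv_\tau}{\sqrt\tau},
\end{equation}
where $\mathcal N^i:=\tau^{-1/2}(1-z)\int_0^\tau\sqrt q\,dW^i$ for $i=A,P$, and
\[
\mathcal R:=\int_0^\tau\big[\pi(z,a_t)-g_n(M_n,\zeta)+s(\zeta,a_t)+(H_{M_n}-H_M)(\zeta)\big]dt .
\]
Under $\Pb^i$, the variable $\mathcal N^i$ is the terminal value of a continuous martingale with quadratic variation at most $L$.

\emph{Step 3: proof of {\rm(ii)}.} Use \eqref{up} with $\eta=\tau^{-1/2}$, together with \eqref{step1}. For every strategy this gives $\mathcal R/\sqrt\tau\le C_1+2S_\tau$, where $C_1$ does not depend on $\lambda$. By \eqref{fn} and \eqref{two},
\[
e^{R_AS_\tau}(1-f_n)\ge(1-\eps)\exp\Big(-\frac{R_A}2(\mathcal N^A+C_1-\lambda)^+\Big)\ge1-\eps-\frac{R_A}2(\mathcal N^A+C_1-\lambda)^+ .
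\]
For $\lambda>C_1$ we have $\E^A[(\mathcal N^A+C_1-\lambda)^+]\le L/(\lambda-C_1)$. Thus (ii) holds with $\lambda:=C_1+R_AL/\eps$.

\emph{Step 4: a minimizer has almost no shortfall.} The factor $1-f_n+f_nG$ lies between $\min\{1,G\}$ and $\max\{1,G\}$. At any time $t$, and on any event in $\F_t$, the agent could switch to a constant action with zero shortfall. A minimizer therefore satisfies
\[
\min\{1,G\}\,\E^A\big[e^{R_A(S_\tau-S_t)}\,\big|\,\F_t\big]\le\max\{1,G\}.
\]
By Jensen's inequality, $\E^A[S_\tau-S_t\,|\,\F_t]\le\tau^{-7}$ for every $t$. As in Khas'minskii's lemma, write $S_\tau^j$ as $j!$ times an integral over ordered times and condition successively. This gives $\E^A[S_\tau^j]\le j!\,\tau^{-7j}$, so $\E^A[\exp(\tau^7S_\tau/2)]\le2$. Hence $\Pb^A(S_\tau>\tau^{-5})\le2e^{-\tau^2/2}$. The density of $\Pb^P$ with respect to $\Pb^A$ has second moment at most $e^{C\tau}$, so
\begin{equation}\label{tail}
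\Pb^P(S_\tau>\tau^{-5})\le e^{C\tau-\tau^2/4}.
\end{equation}

\emph{Step 5: proof of {\rm(iii)}.} By \eqref{ident}, the expectation in (iii) equals
\[
e^{-R_P\tau g_n(M_n,\zeta)}\,\E^P\big[e^{-R_P\mathcal R}f_n^{-R_P/R_A}\big].
\]
The first factor is at most $\exp(-R_P\tau V+C/\tau)$ by \eqref{step1}. We always have $|\mathcal R|\le C\tau$ and $f_n\ge\eps$. So, by \eqref{tail}, the event $\{S_\tau>\tau^{-5}\}$ contributes at most $C/\tau$ to the second factor.

On the complementary event, (i) gives $|\mathcal R|\le C/\tau$. We also have $1-z\ge(1-\bar z)/2$ and $\qv_\tau\ge\tau/L$. Then \eqref{step1} and \eqref{two} give $\Theta_n/\sqrt\tau\ge\mathcal N^P+c\Delta\sqrt\tau-C$. On this event, therefore,
\[
f_n^{-R_P/R_A}\le1+C(1-f_n)\le1+Ce^{-c\Delta\sqrt\tau}e^{-R_A\mathcal N^P/2}.
\]
Since $\E^P[e^{-R_A\mathcal N^P/2}]\le C$, the second factor is at most $e^{C/\tau}(1+Ce^{-c\Delta\sqrt\tau})+C/\tau$. This proves (iii).
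\end{proof}

\begin{Lemma}\label{lem:derand}
The menu of Section 4.1 can be replaced by a menu without lotteries that is feasible for $\mathfrak M_L$, at the price of adding $1$ to the bound $C\log(2+\min\{T,1/\Delta(M)\})$.
\end{Lemma}

\begin{proof}
\emph{Step 1: lotteries from the output.} Fix $T$. Let $\omega>0$ be such that $L\omega$ is shorter than every phase. For $i<N$, let $\sigma_i\le t_i+L\omega$ be the time at which $\qv-\qv_{t_i}$ reaches $\omega$. Replace $U_i$ by
\[
U_i^\omega:=F\big((X_{\sigma_i}-X_{t_i})/\sqrt\omega\big),
\]
where $F$ is the standard normal distribution function. By optional stopping, the martingale part of $(X_{\sigma_i}-X_{t_i})/\sqrt\omega$ is standard normal and independent of $\F_{t_i}$. The drift part is at most $L^2\sqrt\omega$ in absolute value.

Under the equivalent measure that removes the drift, the $U_i^\omega$ are independent and uniform. So $U^\omega$ has a density under every strategy. It is a continuous function of $\Xi$, because $q\ge1/L$. Hence the new menu has best responses, by the argument of Lemma \ref{lem:compact}.

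\emph{Step 2: every strategy with lotteries can be approximated.} Let $\omega_j\to0$, let $M_j\to M$ in $\mathfrak M_L$, and fix reports and a strategy for $M$ in the original menu. Choose $a^j\in M_j$, with variance $q^j$. On each interval $[t_i,t_i+\omega_j/q^j)$ use $a^j$. Elsewhere use the point of $M_j$ nearest to $a_t$.

On the $i$-th interval, replace the increments of $W$ by those of an independent Brownian bridge from $0$ to $\sqrt{\omega_j/q^j}\,F^{-1}(U_i)$. This path is a Brownian motion independent of $\F_{t_i-}$. During the interval reveal only this path, and at its end reveal the original filtration as well. We obtain a strategy for $M_j$, and $(\Xi^j,U^{\omega_j})\to(\Xi,U)$ in probability. The disutilities converge.

\emph{Step 3: best responses converge.} Now take a best response of each $M_j$ to the menu with parameter $\omega_j$. By Lemma \ref{lem:compact}, a subsequence of the reports and of the laws of $(\Xi^j,U^{\omega_j})$ converges to reports and a strategy for $M$ in the original menu. The values $D$ and $J$ converge too. By Step 2, the limit is a best response. It therefore has $D\le1$ and satisfies the bound on the loss.

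By Lemma \ref{lem:static}(iv), $\mathfrak M_L$ is compact, $V$ is continuous, and the bound is lower semicontinuous in $M$. Arguing by contradiction, we find $\omega$ such that, for all $M\in\mathfrak M_L$, every best response has $D\le e^{R_A/2}$ and exceeds the bound by at most $\frac12$. Adding $\frac12$ to all payments restores $D\le1$ and leaves best responses unchanged.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:bench}]
We may assume that $J>-\infty$.

\emph{Step 1: the share implicit in a contract.} Let $d\mathbb Q:=D^{-1}e^{-R_A(\xi_T-K_T)}d\Pb$. This measure is equivalent to $\Pb$. By Girsanov's theorem, there is a progressive process $Z$, square integrable on almost every path, such that $W^{\mathbb Q}:=W+R_A\int Z\sqrt q\,dt$ is a $\mathbb Q$-Brownian motion.

Let $u$ and $k'$ be bounded and progressive, and change $\Pb$ by the stochastic exponential $\mathcal E(\int u\,dW)$. The density process is continuous, so the lotteries keep their conditional laws. We obtain a strategy with actions $(m+u\sqrt q,q,k')$, for any technology that contains these actions. Its disutility is
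\begin{equation}\label{dev}
D\,\E^{\mathbb Q}\Big[\mathcal E\Big(\int u\,dW^{\mathbb Q}\Big)_T\exp\Big(-R_A\int_0^T(Zu\sqrt q-k'+k)\,dt\Big)\Big].
\end{equation}
By measurable selection, choose the new action to be $Z_t$-efficient in $M$. The last integrand is then non-negative, and optimality forces it to vanish. So $a_t$ is $Z_t$-efficient almost everywhere. Let $\hat Z_t$ be the point of $[z_0,1]$ nearest to $Z_t$. By Lemma \ref{lem:static}(i), there is a $\hat Z_t$-efficient $\hat a_t$ with
\begin{equation}\label{hat}
\pi(\hat Z_t,a_t)\le\pi(\hat Z_t,\hat a_t)\le V(M).
\end{equation}

\emph{Step 2: an entropy inequality.} Let $\Pb'$ have density $\mathcal E(-R_P\int(1-\hat Z)\sqrt q\,dW)_T$, and let $\mathcal H_t$ be the relative entropy of $\Pb'$ with respect to $\mathbb Q$ on $\F_t$. Since $D<\infty$ and $J>-\infty$, the variable $|\xi_T|$ has an exponential moment under $\Pb$. So it is $\Pb'$-integrable. With $\mathcal I:=\frac12R_P^2\,\E'\int_0^T(1-\hat Z)^2q\,dt$, the definition of $\mathbb Q$ and Jensen's inequality give
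\[
\mathcal H_T=\mathcal I+R_A\E'[\xi_T-K_T]+\log D,\qquad J\le\E'[X_T-\xi_T]+\mathcal I/R_P .
\]
Under $\Pb'$, the drift of $X$ is $m-R_P(1-\hat Z)q$. Eliminating $\E'[\xi_T]$, we find
\begin{equation}\label{JJ}
J\le\E'\int_0^T\Big(\pi(\hat Z,a)+\frac{\hat\psi^2}{2R_A}\Big)dt+\frac{\log D-\mathcal H_T}{R_A},\qquad\hat\psi:=(R_A+R_P)(\hat Z-z_0)\sqrt q .
\end{equation}

The $\Pb'$-drift of $W^{\mathbb Q}$ is $\psi:=\hat\psi+R_A(Z-\hat Z)\sqrt q$, and $|\psi|\ge|\hat\psi|$. Let $\phi:=\psi{\bf 1}_{\{|\psi|\le j\}}$ and $t'<t$. The variable
\[
\frac{d\Pb'}{d\mathbb Q}\Big|_{\F_{t'}}\exp\Big(\int_{t'}^t\phi\,dW^{\mathbb Q}-\frac12\int_{t'}^t\phi^2ds\Big)
\]
has $\mathbb Q$-mean one, so the $\Pb'$-mean of its logarithm is at most $\mathcal H_t$. Letting $j\to\infty$ yields
\begin{equation}\label{ent}
\mathcal H_t-\mathcal H_{t'}\ge\frac12\E'\int_{t'}^t\psi^2ds .
\end{equation}
Combining \eqref{hat}, \eqref{JJ} and \eqref{ent}, we obtain, for every $t\le T$,
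\begin{equation}\label{quant}
TV(M)-J\ge\frac{\log(1/D)}{R_A}+\E'\int_0^t\big(V(M)-\pi(\hat Z,a)\big)ds+\frac1{R_A}\Big(\mathcal H_t-\frac12\E'\int_0^t\hat\psi^2ds\Big).
\end{equation}
The last two terms are non-negative, which proves the proposition.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:lower}]
\emph{Step 1: the marginal rent.} Let $D(\theta)\in(0,1]$ be the least disutility of type $M^\theta$. It is non-increasing in $\theta$. So there is $\theta\in(0,\theta_1)$ at which it is differentiable with $-D'(\theta)\le1/\theta_1$. Take any best response of this type, assume that $\ell<\infty$, and use the notation of the preceding proof.

Type $M^{\theta+y}$ can take the same contract and use \eqref{dev} with $u=y\,{\rm sgn}Z$ and $k'=k$. Hence
\[
\frac{D(\theta)-D(\theta+y)}y\ge D(\theta)\,\E^{\mathbb Q}\bigg[\mathcal E\Big(y\int{\rm sgn}Z\,dW^{\mathbb Q}\Big)_T\,\frac{1-e^{-yR_A\int_0^T|Z|\sqrt q\,ds}}y\bigg].
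\]
Letting $y\downarrow0$ and using Fatou's lemma, we get
\begin{equation}\label{rent}
D(\theta)\,\E^{\mathbb Q}\int_0^T|Z|\,ds\le\frac{\sqrt L}{R_A\theta_1}.
\end{equation}

\emph{Step 2: a small loss makes the marginal rent large.} Put $t:=\min\{T,\delta^{-2}\}$. All three terms on the right of \eqref{quant} are non-negative, so each is at most $\ell$. By \eqref{growth} and \eqref{hat},
\[
\E'\int_0^t(\hat Z-z_0)^2ds\le1+C_0\ell .
\]
It follows that $\mathcal H_t+\log(1/D(\theta))\le C(1+\ell)$. By \eqref{ent} and the definition of $\psi$, we then have $\E'\int_0^t(Z-z_0)^2ds\le C_2(1+\ell)$ for some constant $C_2$.

If $C_2(1+\ell)>z_0^2t/8$, the lemma holds. Otherwise the event
\[
\Omega_0:=\Big\{\int_0^t(Z-z_0)^2ds\le z_0^2t/4\Big\}\in\F_t
\]
has $\Pb'$-probability at least $\frac12$. The entropy inequality $\Pb'(\Omega_0)\log(1/\mathbb Q(\Omega_0))\le\mathcal H_t+\log2$ gives $D(\theta)\mathbb Q(\Omega_0)\ge e^{-C(1+\ell)}$. On $\Omega_0$, the Cauchy--Schwarz inequality gives $\int_0^t|Z|\,ds\ge z_0t/2$. So \eqref{rent} implies $t\,e^{-C(1+\ell)}\le C$, which is the claim.
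\end{proof}

\end{document}
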